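# Pricing Network Edges without Convexity: Approximating Single-Commodity Flows with Arbitrary Nondecreasing Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well selfish traffic can be steered by edge taxes that are computable in polynomial time. Cole, Dodis, and Roughgarden showed that a single-commodity network with continuous nondecreasing latency functions can be priced so that heterogeneous, tax-sensitive users route optimally. Their algorithm for finding the prices requires convex latency functions. Without convexity the problem is NP-hard, and the best general guarantee known to us is linear in the number $m$ of edges.

We prove the following for every fixed $\delta>0$. The algorithms are randomized, and the guarantees and polynomial running times hold in expectation.

- In a single-commodity network with finitely many types of tax-sensitive users, we compute taxes that admit a Nash flow whose total latency is $O(m^{1/2+\delta}\log 2N)$ times that of the best routing in multiples of $1/N$. Here $N$ is any given integer, and the latency functions are arbitrary.
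- The underlying algorithm sends $N$ integral units of one commodity under arbitrary nondecreasing edge costs, within a factor $\min\{m,N\}^{1/2+\delta}\,\mathrm{polylog}(m)\log 2N$ of the optimum. This covers directed capacitated fixed-charge flow. To our knowledge, no ratio polynomially below linear was known for that problem, even for polynomially bounded demand.
- In planar networks, the exponent $1/2+\delta$ in both results improves to $\delta$.

## 1 Introduction

**Edge Pricing and Convexity.** In the standard model of selfish routing, many small users travel from a source $s$ to a sink $t$, and the latency of each edge grows with its load. The resulting equilibrium can have total latency arbitrarily far from the minimum [19]. Taxes repair this, both for identical users [2] and, as Cole, Dodis, and Roughgarden [7] proved, for users who weigh time against money differently.

The existence theorem of [7] asks only that latency functions be continuous and nondecreasing. The accompanying algorithm asks that they be convex, and the authors note that the exact problem is otherwise NP-hard. Convexity fails for delays that rise sharply and then level off, such as the delay at a queue with a finite buffer. What can efficiently computed prices guarantee in such networks?

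One answer is immediate. Find the least $T$ such that the traffic can be routed with every edge contributing at most $T$ to the total latency, and price the network to induce that routing. This loses a factor $m$. Improving on it means confronting the *fixed-charge flow* problem, in which each edge has a capacity and a charge that is paid if the edge is used at all. As we show in Section 5, nonconvex pricing contains this problem.

**Our Results.** Fix $\delta>0$. Our algorithms are randomized and their guarantees hold in expectation. The pricing results assume one commodity and finitely many user types, each sensitive to taxes.

- We approximate minimum-cost integral $s$-$t$ flow of value $N$, under arbitrary nondecreasing edge costs, within $\min\{m,N\}^{1/2+\delta}\,\mathrm{polylog}(m)\log 2N$ (Theorem 3.6). The whole demand is routed and no capacity is violated.
- For arbitrary latency functions and $\gamma\in(0,1]$, we compute taxes that admit a Nash flow within a factor $O(m^{1/2+\delta}\log(2/\gamma))$ of the optimum for $1+\gamma$ times the traffic. For piecewise linear latency functions with corners on a grid of polynomial size, the factor is $O(m^{1/2+\delta})$ against the true optimum (Corollary 4.2). If the latency functions are strictly increasing, these bounds hold for every Nash flow.
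- In planar networks, $\delta$ replaces the exponent $1/2+\delta$ in all of these bounds.

The main step is a structural fact about path decompositions. A flow of value $D$ can be reorganized into groups of roughly $k$ or more units that travel between common endpoints. After this reorganization, all but roughly $\sqrt{Dk}$ of the units on any edge cross it as whole groups, and so can share its charge. Nesting this construction a constant number of times gives a solution that a polynomial-size linear program can describe.

We do not prove that the exponent of $m$ is optimal, or that the factor $\log 2N$ is necessary.

**Related Work.** Fleischer, Jain, and Mahdian [9], Karakostas and Kolliopoulos [14], and Yang and Huang [20] used linear programming duality to price a given target flow for heterogeneous users. We use their method for the last step, so our task is to find a good target. Roughgarden and Tardos [19] proved that untaxed traffic is within a factor $1/\gamma$ of the optimum for $1+\gamma$ times the traffic. Their bound is better than ours for constant $\gamma$, whereas ours stays sublinear in $m$ even when $\gamma$ is superpolynomially small. For atomic users, Paccagnan and Gairing [17] determined what efficiently computable taxes can achieve, again under a convexity assumption.

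Fixed-charge flow is the Minimum Edge-Cost Flow problem of Garey and Johnson [10], also called single-pair capacitated network design. Krumke et al. [15] gave a ratio equal to the demand. Carr et al. [3] gave a ratio of one plus the size of the largest minimal cut, which can be $\Theta(m)$ even in planar graphs. In directed graphs a ratio of $2^{\log^{1-\epsilon}m}$ is impossible unless NP has quasi-polynomial-time algorithms [4, 8].

Sublinear ratios were known in special cases. Hajiaghayi et al. [12] obtained $O(\sqrt{N\log N})$ for a bipartite variant. Assadi et al. [1] studied the problem of finding $N$ paths that share the fewest edges. They obtained ratios $N/2$ and $O(n^{3/4})$ in $n$-vertex graphs, and $O(\sqrt n)$ in planar graphs.

Several of our tools have precedents. Trading recursion depth for accuracy follows work on directed Steiner trees [5]. The contrast between heavily and lightly shared vertices underlies the square-root bound of Chekuri et al. [6] for directed Steiner networks, where there are no capacities. Top-down rounding of a tree-shaped linear program follows [11, 18], and face potentials for planar flows appear in [13].

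**Organization.** Section 2 gives the model and two basic facts. Section 3 develops the flow algorithm, and Section 4 derives the taxes. Section 5 discusses lower bounds. The longer proofs are in the appendices.

## 2 Preliminaries

**Networks and Flows.** Let $G=(V,E)$ be a directed graph with $n$ vertices, $m\ge2$ edges, and no isolated vertices. Parallel edges are allowed. An $a$-$b$ *flow* is a nonnegative vector on the edges that is conserved at every vertex other than $a$ and $b$. Its *value* is the net outflow at $a$, and it is *acyclic* if its support is. Inequalities between vectors are coordinatewise, and logarithms are to base 2. Hidden constants, including the exponent in $\mathrm{polylog}(m)$, may depend on $\delta$.

In a *routing instance*, one unit of traffic travels from $s$ to $t$. Each edge has a continuous, nonnegative, nondecreasing latency function $\ell_e$, and the *total latency* of a flow is $L(f)=\sum_e f_e\ell_e(f_e)$. We write $L^*(r)$ for its minimum over flows of value $r$. We write $L_N^*$ for its minimum over flows of value 1 whose coordinates are multiples of $1/N$. Each $\ell_e$ is assumed to take rational values at rational points and to be evaluable there in polynomial time.

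**Nash Equilibria.** There are finitely many user types. Type $j$ has rational mass $r_j$ and rational tax sensitivity $\alpha_j>0$, with $\sum_jr_j=1$. Given taxes $\tau\ge0$, a flow $f$ is a *Nash flow* if it splits into flows $f^{(j)}$ of value $r_j$, each routed on $s$-$t$ paths that are shortest for the lengths $\ell_e(f_e)+\alpha_j\tau_e$. If all latency functions are strictly increasing, all Nash flows agree on every edge [7, Proposition 2.5].

**Proposition 2.1** ([9, 14, 20]) *Given a rational acyclic $s$-$t$ flow $f$ of value 1, one can compute in polynomial time taxes for which $f$ is a Nash flow.*

*Proof.* Minimize $\sum_j\alpha_j^{-1}\sum_e\ell_e(f_e)f_e^{(j)}$ over flows $f^{(j)}$ of value $r_j$ with $\sum_jf^{(j)}\le f$. This linear program is feasible. Every feasible solution has $\sum_jf^{(j)}=f$, because the difference is a nonnegative circulation with acyclic support. Let $\tau\ge0$ be optimal multipliers for the edge constraints. By duality, each optimal $f^{(j)}$ is a minimum-cost flow for the lengths $\ell_e(f_e)/\alpha_j+\tau_e$, and so uses only shortest paths. ∎

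**Fixed Charges.** A *fixed-charge instance* has integer capacities $u_e\ge1$, charges $w_e\ge0$, and an integer demand $D$. The *charge* $w[f]$ of a flow is the sum of $w_e$ over its support. We assume that some $s$-$t$ flow $f\le u$ has value $D$, and we let $\mathrm{OPT}$ be the least charge of such a flow. An optimal flow can be taken to be acyclic, in which case $f_e\le D$ for all $e$.

With a single commodity, flows can be joined end to end without adding up their congestion.

**Lemma 2.2** *Let $g^j$ be a $v_{j-1}$-$v_j$ flow of value $k$ for $j=1,\dots,r$, where $v_0\ne v_r$. Then there is a $v_0$-$v_r$ flow $g$ of value $k$ with $g_e\le\max_jg^j_e$ for all $e$.*

*Proof.* A vertex set that contains $v_0$ but not $v_r$ contains $v_{j-1}$ but not $v_j$ for some $j$. Its outgoing edges therefore carry at least $k$ units of $g^j$. Apply the max-flow min-cut theorem. ∎

**Example 2.3** Take two directed paths, the *rails*, one starting at $s$ and the other ending at $t$. Each has $D$ edges of capacity $D$ and charge $1/D$. Join the first rail to the second by a matching of $D$ free edges of capacity 1. Then $\mathrm{OPT}\le2$, but if each unit pays for its own path the total is $\Theta(D)$.

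Now cut each rail into $p$ equal sections, and group the units by the pair of sections that their matching edge joins. Each of the at most $p^2$ groups pays once to reach its first section and once to leave its second. Units pay individually only inside those two sections. The total is $O(p^2+D/p)$, which is $O(D^{2/3})$ for the best $p$. The next section finds such groups in every flow, and nests them to bring the exponent near $1/2$.

## 3 Flows with Nonconvex Costs

We first treat fixed-charge instances, allowing running time polynomial in the demand and a polylogarithmic violation of the capacities. We then remove both allowances and admit general costs.

### 3.1 Instances with Small Demand

Let the demand $D$ be a power of two. Fix a constant $h\ge1$ and powers of two
$$1=k_0\le k_1\le\dots\le k_h=D,$$
which will be the group sizes. Put $d=\lceil\log n\rceil$ and $\Lambda=(64d^2)^h$.

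The *level-$i$ graph* on $V$ has a *direct arc* for each edge $e$ with $u_e\ge k_i$. If $i\ge1$, it also has a *virtual arc* $(p,q)$ for each ordered pair of distinct vertices. A group crosses a direct arc intact. To cross a virtual arc, it splits into smaller groups at $p$ and reassembles at $q$.

**Definition 3.1** A *level-$i$ plan* from $a$ to $b$ of *value* $x$ consists of the following.

(a) An $a$-$b$ flow of value $x$ in the level-$i$ graph. We write $z_e$ for its amount on direct arc $e$, with $z_e=0$ if $u_e<k_i$, and $x_{pq}$ for its amount on virtual arc $(p,q)$.

(b) For each virtual arc $(p,q)$, a level-$(i-1)$ plan from $p$ to $q$ of value $x_{pq}$, with load $\varphi^{pq}$ and cost $c_{pq}$, such that
$$k_i\,\varphi^{pq}\le\Lambda\,x_{pq}\,u. \tag{1}$$

The *load* and *cost* of the plan are
$$\varphi=z+\sum_{p,q}\varphi^{pq},\qquad c=\frac1{k_i}\sum_ew_ez_e+\sum_{p,q}c_{pq}.$$

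Constraint (1) says that a subplan, scaled to carry one whole group, respects the capacities up to the factor $\Lambda$. All constraints are linear and homogeneous, so plans with the same level and endpoints can be scaled and added. A cheapest level-$h$ plan from $s$ to $t$ of value $D$ is the solution of a linear program of size $m\,n^{O(h)}$.

Plans can be rounded with little loss. Let $\Gamma_0=1$ and $\Gamma_i=2^i\Lambda+\Gamma_{i-1}\log 2m$, so that $\Gamma_h=\mathrm{polylog}(m)$.

**Lemma 3.2** *Given a level-$i$ plan from $a$ to $b$ with value $x>0$, load $\varphi$, and cost $c$, one can sample an $a$-$b$ flow $g$ of value $k_i$ such that $g\le\Gamma_iu$ always, and*
$$\mathbf E[g]\le2^ik_i\,\varphi/x,\qquad \mathbf E\big[w[g]\big]\le2^ik_i\,c/x .$$
*The expected running time is polynomial in $D$ and the size of the plan.*

*Proof.* We use induction on $i$. Decompose the flow in part (a) into paths and cycles, and choose a path with probability proportional to its amount. Each arc lies on the chosen path with probability at most its amount divided by $x$.

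For each arc of the path we construct a flow of value $k_i$ between its ends. For a direct arc, put $k_i$ units on the edge itself. This is the only case when $i=0$.

For a virtual arc $(p,q)$, add $k_i/k_{i-1}$ independent samples from its subplan. By induction and (1), the sum has expectation at most
$$2^{i-1}k_i\varphi^{pq}/x_{pq}\le2^{i-1}\Lambda u,$$
and expected charge at most $2^{i-1}k_ic_{pq}/x_{pq}$.

Fix an edge $e$, and let $Y$ be the amount of this sum on $e$ divided by $\Gamma_{i-1}u_e$. Then $Y$ is a sum of independent variables in $[0,1]$, with mean at most $\nu=2^{i-1}\Lambda/\Gamma_{i-1}$. Since $2^y\le1+y$ on $[0,1]$, we have $\mathbf E[2^Y]\le e^\nu\le4^\nu$. Hence
$$\Pr[\,Y>2\nu+\log2m\,]\le\frac1{2m}.$$
By a union bound, the sum is at most $\Gamma_iu$ with probability at least $1/2$. Resample until this happens. The conditioning at most doubles the expected flow and the expected charge.

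Finally, join the flows for the arcs of the path using Lemma 2.2. The result $g$ is at most their coordinatewise maximum, so $g\le\Gamma_iu$. It is also at most their sum, and its charge is at most the sum of their charges. Weighting the bounds for each arc by the probability that the arc is chosen gives the two expectation bounds.

Each call makes at most $2nD$ recursive calls in expectation, and the recursion has constant depth. ∎

It remains to show that a cheap plan exists. This is our key lemma.

**Lemma 3.3** *Suppose that $k_i\le\mu k_{i-1}^2$ for $i=1,\dots,h$, where $\mu\ge1$. Then some level-$h$ plan from $s$ to $t$ of value $D$ has cost $O(d^{h+1}\sqrt{D\mu})\cdot\mathrm{OPT}$.*

The proof is in Appendix A.1, and the idea is as follows. Suppose that paths of total weight at most $D$ have only about $\sqrt{D/k}$ distinct endpoints, and that much more than $\sqrt{Dk}$ of the weight passes through a vertex $v$. Endpoints that account for less than $k$ of this weight contribute only about $\sqrt{Dk}$ in all. So most of the paths through $v$ can be cut there, forming groups of weight at least $k$ on both sides. Each cut handles weight at least $\sqrt{Dk}$, so a pass that cuts each path at most once creates only $\sqrt{D/k}$ new endpoints.

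Divide and conquer along a topological order limits the number of passes to $O(d)$. Up to logarithmic factors, only $\sqrt{Dk_i}$ units on each edge are then left to level $i-1$. They pay for the edge $\sqrt{Dk_i}/k_{i-1}\le\sqrt{D\mu}$ times.

Planar flows have much cheaper plans, as we prove in Appendix A.2.

**Lemma 3.4** *Suppose that $G$ is planar and $k_i\le\mu k_{i-1}$ for $i=1,\dots,h$. Then some level-$h$ plan from $s$ to $t$ of value $D$ has cost at most $(1+2h\mu)\,\mathrm{OPT}$.*

**Theorem 3.5** *Fix $\delta>0$. Given a fixed-charge instance whose demand $D$ is a power of two, one can sample an $s$-$t$ flow $g$ of value $D$ with*
$$g\le\mathrm{polylog}(m)\,u,\qquad \mathbf E\big[w[g]\big]\le D^{1/2+\delta}\,\mathrm{polylog}(m)\,\mathrm{OPT}.$$
*The expected time is polynomial in $D$ and the input size. For planar $G$, the exponent $1/2+\delta$ can be replaced by $\delta$.*

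*Proof.* Choose $h$ with $2^h-1\ge1/\delta$. Let $\mu$ be the least power of two with $\mu^{2^h-1}\ge D$, so that $\mu\le2D^\delta$. The sizes $k_i=\min\{D,\mu^{2^i-1}\}$ satisfy the hypothesis of Lemma 3.3. Compute a cheapest plan of value $D$, and apply Lemma 3.2 with $x=k_h=D$.

For planar $G$, take $h=\lceil1/\delta\rceil$, the least power of two $\mu$ with $\mu^h\ge D$, and $k_i=\min\{D,\mu^i\}$. Then use Lemma 3.4 in place of Lemma 3.3. ∎

### 3.2 General Instances

Now let the demand be a positive integer $N$, given in binary. Each edge has a nondecreasing cost function $C_e:\{0,\dots,N\}\to\mathbb Q_{\ge0}\cup\{\infty\}$ with $C_e(0)=0$, which can be evaluated in polynomial time. We seek an integral $s$-$t$ flow of value $N$ that minimizes $\sum_eC_e(f_e)$, and we assume that the minimum $C^*$ is finite. Fixed-charge flow is the case in which $C_e$ equals $w_e$ on $\{1,\dots,u_e\}$ and is infinite beyond.

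**Theorem 3.6** *For every fixed $\delta>0$, one can compute in expected polynomial time an integral $s$-$t$ flow of value $N$ with expected cost at most*
$$\min\{m,N\}^{1/2+\delta}\,\mathrm{polylog}(m)\,\log(2N)\cdot C^*.$$
*For planar $G$, the exponent $1/2+\delta$ can be replaced by $\delta$.*

*Proof.* We maintain an integral flow $f$, initially zero, and enlarge it in phases. Suppose that $r\ge1$ units remain to be routed. Let $\sigma=\max\{1,\lfloor r/(2m)\rfloor\}$, and let $D$ be the largest power of two not exceeding $\lceil r/(4\sigma)\rceil$. Then
$$\frac r{8\sigma}\le D\le\min\{m,N\}.$$

We build a fixed-charge instance with demand $D$, in which one unit stands for $\sigma$ units of the original flow. Each edge $e$ gives rise to the following edges.

- For each $j\in\{1,2,4,\dots,D\}$, a forward copy with capacity $j$ and charge $C_e(f_e+j\sigma)$. The copy is omitted if $f_e+j\sigma>N$ or if its charge is infinite.
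- A reverse copy with capacity $\lfloor f_e/\sigma\rfloor$ and charge 0, omitted if this capacity is zero.

This instance has $O(m\log m)$ edges, and it is planar if $G$ is.

We claim that it has a solution of charge at most $C^*$. Let $f^*$ be an optimal flow. The difference $f^*-f$ is an integral flow of value $r$ on at most $m$ forward and reverse edges. Treat its amounts as capacities, so that every $s$-$t$ cut has capacity at least $r$.

Round these capacities down to multiples of $\sigma$. Each cut loses at most $m(\sigma-1)\le r/2$. Next divide by $\sigma$ and round each positive forward capacity down to a power of two. Every cut now has integer capacity at least $r/(4\sigma)$, and hence at least $D$. This remains true after all capacities are truncated at $D$. The resulting forward capacity of $e$, if positive, is that of a copy with charge at most $C_e(f_e^*)$. This proves the claim.

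Apply Theorem 3.5, and let $\Gamma=\mathrm{polylog}(m)$ bound its capacity violation in every phase. The copies in the support of the sampled flow $g$ can carry $D/\Gamma$ units within their capacities. Let $j_e$ be the largest capacity of a forward copy of $e$ in this support, or 0 if there is none. The forward copies of $e$ in the support have total capacity at most $2j_e$.

Give each original edge the capacity $f_e+j_e\sigma$. The residual network of $f$ can then carry at least $\sigma D/(2\Gamma)\ge r/(16\Gamma)$ units. Augment $f$ integrally as far as these capacities allow, stopping at value $N$. By monotonicity, the cost of $f$ increases by at most $w[g]$.

Each phase multiplies $r$ by at most $1-1/(16\Gamma)$, so there are $O(\Gamma\log2N)$ phases. Conditioned on the earlier phases, each adds expected cost at most $D^{1/2+\delta}\,\mathrm{polylog}(m)\,C^*$, or $D^{\delta}\,\mathrm{polylog}(m)\,C^*$ in the planar case. Since $D\le m$, each phase takes expected polynomial time. ∎

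## 4 Computing Taxes

We now return to routing instances, with the population and encoding assumptions of Section 2.

**Theorem 4.1** *Fix $\delta>0$. Given a routing instance and a positive integer $N$, one can compute taxes $\tau$ and a Nash flow $f$ for $\tau$ with*
$$\mathbf E[L(f)]\le O(m^{1/2+\delta}\log2N)\cdot L_N^*.$$
*The expected time is polynomial in the input size and $\log N$. For planar networks the factor is $O(m^\delta\log2N)$. If the latency functions are strictly increasing, every Nash flow for $\tau$ has total latency $L(f)$.*

*Proof.* Apply Theorem 3.6 with parameter $\delta/2$ to the costs $C_e(j)=(j/N)\,\ell_e(j/N)$. The polylogarithmic factor is $O(m^{\delta/2})$. Divide the resulting flow by $N$ and cancel its cycles, which does not increase the total latency. Proposition 2.1 supplies the taxes. The last assertion follows from the uniqueness result quoted in Section 2. ∎

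The benchmark $L_N^*$ can be replaced by more familiar ones. Call a latency function *$M$-tabular* if it is piecewise linear on $[0,1]$, its breakpoints (including 0 and 1) are multiples of $1/M$, and its values at the breakpoints lie in $\{0,\dots,M\}$.

**Corollary 4.2** *The guarantee of Theorem 4.1 can be taken to be either of the following, again with exponent $\delta$ in planar networks:*

*(a) $O(m^{1/2+\delta}\log(2/\gamma))\cdot L^*(1+\gamma)$, for arbitrary latency functions and any given rational $\gamma\in(0,1]$;*

*(b) $O(m^{1/2+\delta}\log2M)\cdot L^*(1)$, for $M$-tabular latency functions.*

*Proof.* (a) Take $N=\lceil m/\gamma\rceil$. Round an optimal flow of value $1+\gamma$ down to multiples of $1/N$, and use the result as capacities. Every cut keeps capacity at least 1. By the integrality theorem for flows, $L_N^*\le L^*(1+\gamma)$.

(b) Take $N=2m^3M^4$. Let $y_e$ be the largest point of $[0,1]$ at which $x\ell_e(x)$ vanishes. It is a multiple of $1/M$. If the capacities $y$ admit a flow of value 1, then $L_N^*=0$ and we are done.

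Otherwise some cut has capacity at most $1-1/M$. An optimal flow then exceeds $y_e$ by at least $1/(mM)$ on some edge $e$, where its latency is also at least $1/(mM)$. Thus $L^*(1)\ge(mM)^{-2}$. By integrality, an acyclic optimal flow can be rounded to multiples of $1/N$ while moving each coordinate by less than $1/N$. The function $x\ell_e(x)$ is $2M^2$-Lipschitz on $[0,1]$, so
$$L_N^*\le L^*(1)+2mM^2/N\le2L^*(1).$$

In both parts, the extra factor $\log m$ is absorbed by decreasing $\delta$. ∎

## 5 Limits on Approximation

Fixed charges enter the pricing problem unavoidably. A latency function that jumps just above a load that its edge is forced to carry acts as a fixed charge on any further traffic. Appendix B makes this precise.

**Proposition 5.1** *Suppose that a polynomial-time algorithm, given identical users and tabular latency functions, finds rational taxes that admit a Nash flow of total latency at most $\rho(m)L^*(1)$. Then fixed-charge flow can be approximated within $2\rho(4m+2)$ in polynomial time.*

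By the hardness result of [4, 8], such an algorithm cannot have $\rho(m)=2^{\log^{1-\epsilon}m}$, for any $\epsilon>0$, unless NP has quasi-polynomial-time algorithms.

**Remark 5.2** The square root of the demand in Theorem 3.6 is a natural barrier. Consider finding the fewest vertices of a graph that induce $N$ edges. Make two copies of each vertex, and join the first from $s$ and the second to $t$ by edges of charge 1 and capacity $N$. Represent each graph edge by one free unit-capacity edge, from the first copy of one end to the second copy of the other. This fixed-charge instance captures the optimum within a factor 2.

Under the Strongish Planted Clique Hypothesis, the subgraph problem has no polynomial-time $o(\sqrt N)$-approximation [16]. This does not formally match our upper bound, which also contains a factor $\mathrm{polylog}(m)$.

## A Proofs from Section 3

Throughout this appendix, $f\le u$ is an acyclic $s$-$t$ flow of value $D$ with $w[f]=\mathrm{OPT}$. We number the vertices $1,\dots,n$ so that every edge in the support of $f$ leads to a higher number. The constructions below serve only to bound the optimum of the linear program. The algorithm does not carry them out.

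### A.1 Proof of Lemma 3.3

A *family* $\mathcal F$ is a finite collection of paths in the support of $f$, each with at least one edge and a positive weight. Repeated paths are allowed. We use the following terms.

- The *mass* $|B|$ of a subcollection $B$ is its total weight.
- A *class* is a maximal nonempty subcollection of paths with the same first vertex and the same last vertex.
- The *endpoints* of $\mathcal F$ are the vertices that are first or last on some path.
- The *load* $\mathrm{ld}(\mathcal F)_e$ is the mass of the paths that use edge $e$.
- The *transit* at a vertex $v$ is the mass of the paths that have $v$ as an internal vertex.
- $w[\mathcal F]$ is the total charge of the edges that $\mathcal F$ uses.

Regard each path of a family $\mathcal F'$ as a single arc from its first to its last vertex, with capacity equal to its weight. We say that $\mathcal F'$ *serves* $\mathcal F$ if these arcs can simultaneously carry, for every class $B$ of $\mathcal F$, a flow of value $|B|$ from the first to the last vertex of $B$.

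This relation is transitive and is preserved under taking unions on both sides. It holds when $\mathcal F'$ arises from $\mathcal F$ by cutting paths into pieces. It also holds when $\mathcal F'$ arises by moving weight among the paths of a class.

For $K>0$, a family is *$K$-regular* if its mass is at most $D$, every class has mass at least $K$, and it has at most $2\sqrt{D/K}$ endpoints. Such a family is also $K'$-regular for every $K'\in(0,K]$.

**Lemma A.1** *For every $K$-regular family $\mathcal F$ there are families $\mathcal G_1,\dots,\mathcal G_r$ such that:*

*(a) their union serves $\mathcal F$ and has load at most $2\,\mathrm{ld}(\mathcal F)$;*

*(b) each edge is used by at most $d$ of them;*

*(c) each is $K/(16d^2)$-regular;*

*(d) in each, the transit at every vertex is at most $10d\sqrt{DK}$.*

*Proof.* Put $Q=\sqrt{D/K}$ and $\lambda=4d$. We recursively bisect the interval $\{1,\dots,n\}$. Intervals with at least two vertices occur only at depths $0,\dots,d-1$.

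An interval $I$ at depth $j$ receives a family with the following properties:

> $(*)$ Its paths lie within $I$, its mass is at most $D$, every class has mass at least $K$, and it has at most $(2+2j)Q$ endpoints.

The root receives $\mathcal F$. An interval with one vertex can receive only the empty family.

Classes that lie within one half of $I$ are passed to that half unchanged. The remaining *crossing* paths start in the left half and end in the right half. We shorten them in two sweeps.

*The left sweep.* Initially every crossing path is unmarked. Visit the vertices $v$ of the left half in **decreasing** order. At $v$, form the collection of unmarked paths that have $v$ as an internal vertex. While some vertex is an endpoint of paths of positive mass less than $K$ in this collection, remove those paths from the collection. Call what remains the *core* at $v$. If the core has mass at least $\sqrt{DK}$, mark all of its paths with $v$. Otherwise mark nothing.

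When the visits are over, consider each class of crossing paths. If its unmarked paths hold less than a $1/\lambda$ fraction of its mass, delete them and scale up its marked paths to restore the mass of the class. No weight grows by more than a factor $(1-1/\lambda)^{-1}$.

Now cut every marked path at its mark. The first piece is passed to the left half. The second piece remains a crossing path.

*The right sweep.* Apply the mirror image of this procedure to the current crossing paths, with their current classes and weights and with all marks cleared. The vertices of the right half are visited in increasing order, and the same thresholds $K$ and $\sqrt{DK}$ are used. The pieces that are cut off are passed to the right half.

The crossing paths that remain after both sweeps form one output family $\mathcal G_I$. We verify the required properties in turn.

*Endpoints.* A sweep marks each path at most once, and the crossing paths have mass at most $D$. It therefore uses at most $D/\sqrt{DK}=Q$ different marks. The two sweeps add at most $2Q$ endpoints. This gives the endpoint bound in $(*)$ for the halves, and shows that there are never more than $(2+2d)Q$ endpoints.

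*Masses.* Each sweep preserves the total mass of the crossing paths and passes on pieces of at most that mass. So $\mathcal G_I$ and the families given to the two halves each have mass at most $D$.

Every endpoint that occurs in a core has mass at least $K$ there, and the weight of a marked path does not decrease during its sweep. Hence both pieces of a marked path lie in classes of mass at least $K$ at the end of that sweep. This completes the proof of $(*)$ for the halves.

A surviving unmarked part of a class keeps at least a $1/\lambda$ fraction of the mass of that class. Crossing classes therefore have mass at least $K/\lambda$ after the first sweep and at least $K/\lambda^2$ after the second. Since $(2+2d)Q\le2\lambda Q$, the family $\mathcal G_I$ is $K/\lambda^2$-regular. This is (c).

*Transit.* Let $v$ lie in the left half. In forming the core at $v$, each endpoint causes at most one removal, of mass less than $K$. The core is then marked unless its mass is below $\sqrt{DK}$. So, just after the visit to $v$, the unmarked paths with $v$ as an internal vertex have mass at most
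$$(2+2d)QK+\sqrt{DK}\le5d\sqrt{DK}.$$
A path marked at or before this visit has a mark numbered at least $v$, so its crossing piece does not have $v$ as an internal vertex. Thus only the unmarked paths just counted can contribute to the transit of $\mathcal G_I$ at $v$. Their weights subsequently grow by at most $(1-1/\lambda)^{-2}\le2$. The same argument applies to the right half, using the second sweep. This is (d).

*Service and load.* The construction only cuts paths and moves weight within classes, so the union of the output families serves $\mathcal F$. Each piece of a path takes part in at most $2d$ sweeps. Loads therefore grow by at most $(1-1/\lambda)^{-2d}\le2$, which is (a).

Finally, $\mathcal G_I$ lies within $I$, and an edge lies within at most one interval at each depth. This is (b). ∎

We now apply Lemma A.1 once for each level. Define
$$K_i=\frac{k_i}{(16d^2)^{h-i}},\qquad A=(40d+4^h)\sqrt{D\mu},\qquad R_0=0,\qquad R_i=d\,(4A+R_{i-1}).$$

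**Lemma A.2** *Assume the hypothesis of Lemma 3.3. Let $0\le i\le h$, and let $\mathcal F$ be a $K_i$-regular family with $\mathrm{ld}(\mathcal F)\le4^{h-i}u$. Then each class $B$ of $\mathcal F$ has a level-$i$ plan of value $|B|$, from its first to its last vertex, such that the loads $\varphi^B$ and costs $c^B$ satisfy*
$$\sum_B\varphi^B\le4^i\,\mathrm{ld}(\mathcal F),\qquad\sum_Bc^B\le\frac4{k_i}\sum_ew_e\,\mathrm{ld}(\mathcal F)_e+R_i\,w[\mathcal F]. \tag{2}$$

*Proof.* For $i=0$ every edge is a direct arc, and we take the flow $\mathrm{ld}(B)$ as the plan for $B$.

Let $i\ge1$, and apply Lemma A.1 with $K=K_i$. Call a path *direct* if it consists of a single edge $e$ with $u_e\ge k_i$. In each class of each $\mathcal G_j$, keep either the direct paths or the other paths, whichever have more mass, breaking ties arbitrarily. Scale the kept paths by a factor of at most 2 to restore the mass of the class.

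Let $\mathcal Z$ consist of all the direct paths kept, and let $\mathcal H_j$ consist of the other paths kept from $\mathcal G_j$. The union of $\mathcal Z$ and the $\mathcal H_j$ serves $\mathcal F$, and
$$\mathrm{ld}(\mathcal Z)+\sum_j\mathrm{ld}(\mathcal H_j)\le4\,\mathrm{ld}(\mathcal F)\le4^{h-i+1}u. \tag{3}$$

We first bound the load of $\mathcal H_j$ on an edge $e$. A path that contains $e$ and has at least two edges has an end of $e$ as an internal vertex. By Lemma A.1(d) and the rescaling, such paths have mass at most $40d\sqrt{Dk_i}$. The path consisting of $e$ alone occurs in $\mathcal H_j$ only if $u_e<k_i$. In that case (3) bounds its mass by $4^hk_i\le4^h\sqrt{Dk_i}$. Since $k_i\le\mu k_{i-1}^2$,
$$\mathrm{ld}(\mathcal H_j)_e\le(40d+4^h)\sqrt{Dk_i}\le A\,k_{i-1}. \tag{4}$$

Each $\mathcal H_j$ is $K_i/(16d^2)$-regular, and hence $K_{i-1}$-regular. By (3), the induction hypothesis applies to it. Each of its classes $B'$ therefore has a level-$(i-1)$ plan of value $|B'|$ with load
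$$\varphi^{B'}\le4^{i-1}\,\mathrm{ld}(\mathcal H_j)\le4^hu.$$
Also $|B'|\ge K_i/(16d^2)\ge k_i/(16d^2)^h$. Together these give
$$k_i\,\varphi^{B'}\le\Lambda\,|B'|\,u. \tag{5}$$

We now use the fact that $\mathcal Z$ and the $\mathcal H_j$ together serve $\mathcal F$. Each class $B$ of $\mathcal F$ has a flow of value $|B|$ that puts amounts $z^B$ on direct edges and an amount $\theta_{BB'}|B'|$ on the arcs of each class $B'$ of each $\mathcal H_j$. These amounts satisfy
$$\sum_Bz^B\le\mathrm{ld}(\mathcal Z),\qquad\sum_B\theta_{BB'}\le1\quad\text{for every }B'.$$
The plan for $B$ uses $z^B$ on the direct arcs. On a virtual arc $(p,q)$ it uses the sum, over all classes $B'$ from $p$ to $q$, of $\theta_{BB'}$ times the plan for $B'$. Constraint (1) holds because it is a nonnegative combination of the inequalities (5).

By induction and (3), the total load of these plans is at most
$$\mathrm{ld}(\mathcal Z)+4^{i-1}\sum_j\mathrm{ld}(\mathcal H_j)\le4^i\,\mathrm{ld}(\mathcal F).$$
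By (3), their direct arcs cost at most the first term of the cost bound in (2). By induction and (4), their virtual arcs cost at most
$$\sum_j\Big(\frac4{k_{i-1}}\sum_ew_e\,\mathrm{ld}(\mathcal H_j)_e+R_{i-1}\,w[\mathcal H_j]\Big)\le(4A+R_{i-1})\sum_jw[\mathcal H_j].$$
Every edge used by some $\mathcal H_j$ is used by $\mathcal F$, and by Lemma A.1(b) it is used by at most $d$ of the $\mathcal H_j$. The last expression is therefore at most $R_i\,w[\mathcal F]$. ∎

*Proof of Lemma 3.3.* A path decomposition of $f$ is a family with one class, mass $D$, two endpoints, and load $f\le u$. It is $K_h$-regular because $K_h=D$. Since $f_e\le D=k_h$, Lemma A.2 gives a level-$h$ plan of value $D$ and cost at most $(4+R_h)\,\mathrm{OPT}$. Finally,
$$R_h\le4Ahd^h=O(d^{h+1}\sqrt{D\mu}).\qquad∎$$

### A.2 Proof of Lemma 3.4

We first index the paths of $f$ by the circle $\mathbb T=\mathbb R/D\mathbb Z$. Fix a plane embedding of the support of $f$, which is connected. Modulo $D$, the flow $f$ is conserved at every vertex. By planar duality, the faces can be given potentials $\psi\in\mathbb T$ such that
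$$\psi(\text{right of }e)-\psi(\text{left of }e)=f_e\pmod D$$
for every edge $e$ of the support. Let $I_e\subseteq\mathbb T$ be the half-open interval of length $f_e$ that starts at $\psi(\text{left of }e)$.

Fix $\theta\in\mathbb T$ and a vertex $v$. Walk once clockwise around $v$, following the potential as a real number: add $f_e$ on crossing an outgoing edge and subtract $f_e$ on crossing an incoming one. The total change is the net outflow at $v$. Now count, with signs, the points of $\theta+D\mathbb Z$ that are passed. This shows that the number of outgoing edges with $\theta\in I_e$, minus the number of incoming edges with $\theta\in I_e$, equals the net outflow at $v$ divided by $D$.

Hence $\{e:\theta\in I_e\}$ is an integral $s$-$t$ flow of value 1. As it is acyclic, it is a path, which we call $P_\theta$.

For each $i$, partition $\mathbb T$ into the *level-$i$ blocks* $[jk_i,(j+1)k_i)$. These partitions are nested. Let $J$ be a level-$i$ block, and let $a<b$ be vertices that lie on every path $P_\theta$ with $\theta\in J$. We construct a level-$i$ plan from $a$ to $b$ of value $k_i$. Its load on an edge $e$ will be the measure of those $\theta\in J$ for which $e$ lies on $P_\theta$ between $a$ and $b$.

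For $i=0$, this load is itself a plan. For $i\ge1$, list in order the vertices from $a$ to $b$ that are common to all paths of $J$, and consider consecutive vertices $p,q$ of the list.

- If all paths of $J$ go from $p$ to $q$ by the same edge $e$, then $u_e\ge f_e\ge k_i$. Put $k_i$ units on the direct arc $e$.
- Otherwise put $k_i$ units on the virtual arc $(p,q)$. Its subplan is the sum of the plans from $p$ to $q$ for the level-$(i-1)$ blocks inside $J$. This subplan has value $k_i$ and load at most $f\le u$, so (1) holds.

Taking $J=\mathbb T$, $a=s$, and $b=t$ gives a level-$h$ plan of value $D$.

To bound its cost, fix an edge $e$ in the support of $f$. The portions of paths on which the construction is invoked for a given block do not overlap. So the direct arcs of each block contribute at most $w_e$ on account of $e$.

A block below level $h$ contributes only if $e$ lies on some but not all paths of its parent block. The parent then contains an end of the interval $I_e$. Each level has at most two such parents, and each has at most $\mu$ children. The total contribution of $e$ is therefore at most $(1+2h\mu)w_e$. ∎

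## B Proofs from Section 5

*Proof of Proposition 5.1.* Take a fixed-charge instance. We may assume that the charges are integers and that $u_e\le D$ for all $e$. Put $\eta=1/(6m^2)$ and $H=1+\sum_ew_e$. A *gate* is an edge whose latency is 0 up to load $D$, equals $H$ from load $D+\eta$ on, and is linear in between.

Add a new source $s'$, a new sink $t'$, and gates $(s',s)$ and $(t,t')$. Replace each edge $e=(v,v')$ by a new vertex $p_e$ and four edges:

- an edge $(v,p_e)$ of latency zero;
- gates $(s',p_e)$ and $(v',t')$;
- a *main edge* $(p_e,v')$, whose latency is 0 on $[0,D]$, equals $w_e$ on $[D+\eta,D+u_e]$, equals $H$ from $D+u_e+\eta$ on, and is linear in between.

Send $(m+1)D$ units of traffic from $s'$ to $t'$. Rescaling the traffic to one unit gives a tabular instance with $4m+2$ edges and changes all total latencies by a common factor. We work with the unscaled instance.

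An optimal fixed-charge flow $x$ gives a routing with load $D$ on each gate and load $D+x_e$ on each main edge. Its total latency is at most $2D\cdot\mathrm{OPT}$.

Conversely, from any routing $f$ we can find a feasible edge set of charge at most $L(f)/D$. If $L(f)\ge DH$, take all edges. Otherwise every gate carries at most $D+\eta$, and the main edge of $e$ carries at most $D+u_e+\eta$. There are $m+1$ gates at $s'$ and $m+1$ gates at $t'$, so every gate also carries at least $D-m\eta$.

Let $S$ consist of the edges $e$ whose main edge carries at least $D+\eta$. The charge of $S$ is at most $L(f)/D$. The load $x_e$ on $(v,p_e)$ is at most $u_e+(m+1)\eta$ for $e\in S$, and at most $(m+1)\eta$ for $e\notin S$.

By flow conservation, the net amount of $x$ leaving the source side of any original $s$-$t$ cut is at least $D-m\eta-m(m+1)\eta$. The edges of $S$ that leave the source side thus have capacity at least
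$$D-m\eta-2m(m+1)\eta>D-1.$$
Capacities are integers, so $S$ supports a flow of value $D$.

It remains to obtain a routing from the taxes. For identical users with sensitivity 1, the Nash flows are the minimizers of
$$\sum_e\Big(\int_0^{f_e}\ell_e(y)\,dy+\tau_ef_e\Big),$$
and they all induce the same edge latencies [2]. With piecewise linear latency functions, one minimizer can be found exactly in polynomial time by convex quadratic programming. Once these edge latencies are known, a minimizer of least total latency can be found by linear programming. Applying the previous argument to this flow gives a feasible edge set of charge at most $2\rho(4m+2)\cdot\mathrm{OPT}$. ∎
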